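# The Deterministic Oracle Complexity of Empirical Risk Minimization Is a Discrepancy of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadbabaie, Makur and Shah showed that smoothness of a loss in the data can reduce the number of gradient queries needed for empirical risk minimization (ERM). We determine how large this reduction can be for deterministic methods. Fix any data set and any Hilbertian notion of smoothness, imposed only on the gradient at the minimizer. In high parameter dimension, the oracle complexity of strongly convex ERM equals the cost of the cheapest low-discrepancy schedule of data points, up to a logarithm and a constant rescaling of parameters. For $\eta$-Hölder gradients, data dimension $d$, parameter dimension $p$ and condition number $\kappa$, we obtain the optimal rate $\tilde\Theta(\kappa^{(1-d/\eta)_+/2}(p/\epsilon)^{d/(2\eta)})$ for small $\epsilon$ and large data sets. Thus the condition number costs only logarithms when $\eta\le d$. We also give a spectral bound valid in every dimension, optimal convex and non-convex rates, and the threshold $d\asymp\log n$ beyond which Hölder smoothness gives no polynomial saving in $n$.

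**Keywords:** Empirical risk minimization · Oracle complexity · Discrepancy · Lower bounds

## 1 Introduction

Given training samples $x^{(1)},\dots,x^{(n)}$ in a set $\mathcal X$ and a loss $f$, ERM asks for a minimizer $\theta_*\in\mathbb R^p$ of
$$F(\theta)=\frac1n\sum_{i=1}^n f(x^{(i)};\theta).$$
If the summands are unrelated and have condition number $\kappa$, deterministic methods need about $n\sqrt\kappa$ gradient queries [4]. In learning problems, however, nearby samples give similar summands. Jadbabaie, Makur and Shah [1] used this in their algorithm LPI-GD, which interpolates the gradient over the data space at each iteration. They asked whether its dependence on $d$ and $p$ can be improved, and what happens without strong convexity.

Behind these questions is a more general one: *given the data and a notion of smoothness, how many queries are needed?* Our answer is that the complexity is governed by how well data points can be weighted and *ordered* so that all partial sums of smooth mean-zero functions are small.

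| Algorithm | Oracle complexity | Admissible $d$ |
|---|---|---|
| LPI-GD [1] | $\kappa\,(p/\epsilon)^{d/(2\eta)}$ | $O(\log\log n)$ |
| Accelerated LPI-GD [2] | $\sqrt\kappa\,(p/\epsilon)^{d/(2\eta)}$ | $O(\log\log n)$ |
| PPI-GD [3] | $\kappa\,(p/\epsilon)^{d/(2\eta)}$ | $O(\log^{0.49}n)$ |
| This paper (optimal) | $\kappa^{(1-d/\eta)_+/2}(p/\epsilon)^{d/(2\eta)}$ | $c\log n$ |

*Table 1. Rates under the assumptions of [1], for large $n$ and $\epsilon\lesssim p/\kappa^2$. The strong convexity and Hölder constants are fixed. Logarithms and factors depending on $d,\eta$ are omitted.*

Our contributions are as follows.

1. We characterize the deterministic oracle complexity for every data set and every Hilbertian seminorm (Theorem 1). The lower bound covers all adaptive algorithms. The matching algorithm visits data points in an order fixed in advance.
2. We obtain matching bounds for Hölder classes (Theorem 2), and a bound for arbitrary kernels in which $d$ does not appear (Theorem 3).
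3. We answer the questions of [1]. The exponent of $p$ is optimal (Theorem 2), the dimension threshold is $\Theta(\log n)$ (Proposition 3), and Proposition 4 gives the convex and non-convex rates.

Section 2 states the results, and Sections 3–5 prove them.

### 1.1 Related Literature

The closest works are [1–3]. All three estimate the full gradient accurately at every iteration, and to our knowledge none has a matching lower bound. Paing and Jacot [5] remove the condition number for oracles of tunable accuracy, using randomization, in the regime corresponding to $\eta\le d/2$.

Partial sums of gradients are known to control shuffled stochastic gradient descent (SGD), and good orders have been obtained by herding and thinning [6–8]. The lower bounds of [9] concern that family of methods. Theorem 1 applies to every deterministic method.

Our algorithm combines component-wise averaged query points [10], optimistic steps [11], and dual variables that represent partial sums, as in ring splitting [12]. We also use recursive regularization [13]. Our schedules use prefix balancing [14], Chobanyan's rearrangement [15], Carathéodory compression as in [16], and a rounding step in the spirit of [17]. Our lower bounds use Nesterov's quadratic chain [18], smooth convex envelopes [19], the rounds of Woodworth and Srebro [4], and classical fooling functions from quadrature [20, 21].

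### 1.2 Notation

We write $f_x=f(x;\cdot)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The empirical measure is $\nu$. A finitely supported probability measure $W$ has masses $W_x$ and expectation $\mathbb E_W$, and $\|g\|_W^2=\mathbb E_W\|g\|^2$. Tildes hide polylogarithmic factors.

### 1.3 Smoothness Assumptions and Approximate Solutions

Let $\mathcal V$ be a vector space of real functions on $\mathcal X$ with a seminorm $[\cdot]$, and let $\mathcal V_0=\{g\in\mathcal V:\mathbb E_\nu g=0\}$. The seminorm is *Hilbertian* if its square is a quadratic form. For $y\in\mathcal V^p$, put $[y]^2=\sum_k[y^{(k)}]^2$. We consider three assumptions.

- **(A)** Each $f_x$ is $\mu$-strongly convex and $L$-smooth (its gradient is $L$-Lipschitz), and $\|\theta_*\|\le R$.
- **(B)** *Smoothness at the minimizer:* $[\nabla_\theta f(\cdot;\theta_*)]\le H$.
- **(B′)** *Smoothness everywhere:* $[\nabla_\theta f(\cdot;\theta)-\nabla F(\theta)]\le H$ for all $\theta$.

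Clearly (B′) implies (B). The main example is $\mathcal X=[0,1]^d$ with $l=\lceil\eta\rceil-1$ and
$$[g]_\eta=\max_{|s|=l}\ \sup_{x\ne x'}\frac{|\partial^sg(x)-\partial^sg(x')|}{\|x-x'\|_1^{\eta-l}}.$$
The *coordinatewise* assumption of [1] is that $[\partial_{\theta_k}f(\cdot;\theta)]_\eta\le L_2$ for all $k,\theta$. It implies (B′) with $H=\sqrt p\,L_2$.

For an accuracy $\epsilon>0$, define
$$\kappa=L/\mu,\qquad r=\sqrt{\epsilon/\mu},\qquad A=H/(\mu r).$$
We assume $R\ge16r$ throughout.

### 1.4 Oracle Complexity

An algorithm knows the data, the seminorm and the constants. As in [1], it may query $\nabla f_x(\theta)$ at any $x\in\mathcal X$ and any $\theta$. We study the least worst-case number of queries of a deterministic algorithm in two settings:

- $\Gamma_{\rm opt}$, to guarantee $\|\hat\theta-\theta_*\|\le r$ under (A) and (B);
- $\Gamma_{\rm all}$, to guarantee $F(\hat\theta)-F(\theta_*)\le\epsilon$ under (A) and (B′).

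## 2 Main Results and Discussion

### 2.1 Balanced Schedules

A *schedule* is a sequence $(x_t,w_t)_{t\le N}$ of points of $\mathcal X$ and non-negative weights summing to one. Points may repeat, and steps of weight zero may be deleted. Given $\delta,\beta>0$, put
$$W_x=\sum_{t:x_t=x}w_t,\qquad P_t(g)=\sum_{s\le t}w_sg(x_s),\qquad \|g\|_\star^2=\delta^2[g]^2+\beta\|g\|_W^2.$$
Let $\|P_t\|_\star$ be the dual norm on $\mathcal V_0$. The schedule is *balanced* if $\|P_t\|_\star\le1$ for all $t$. Its *cost* is $N+\sum_x\sqrt{W_x/\beta}$. Our central quantity is
$$\mathsf S(\delta,\beta)=\text{the infimum cost of a balanced schedule}.$$
It does not involve the loss. For example, $\lceil\beta^{-1/2}\rceil$ cyclic passes through the data are always balanced, which corresponds to the classical complexity $n\sqrt\kappa$.

The next two propositions construct balanced schedules.

**Proposition 1 (Ordering).** *Let $[\cdot]$ be Hilbertian. Suppose $W$ has $M$ atoms and $|\mathbb E_Wg|\le\delta[g]/2$ on $\mathcal V_0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the restriction map $(\mathcal V_0,\|\cdot\|_\star)\to L^2(W)$, and let $T=\sum_i\sigma_i$. Then*
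$$\mathsf S(\delta,\beta)=O\Big(M+T\sqrt{\log(2+M+T)}+\sqrt{M/\beta}\Big).$$

**Proposition 2 (Flattening).** *For any seminorm, suppose a schedule satisfies $\|P_N\|_\star\le1$ and $\sum_{t<N}\|P_t\|_\star^2\le N$. Then some balanced schedule has the same $W$ and length at most $17N$.*

### 2.2 Incremental Gradient Descent along a Balanced Schedule

#### 2.2.1 Description of Algorithm

Take a balanced schedule for $\delta=1/(21A)$ and $\beta=1/(32\kappa)$. Split each step into the fewest equal consecutive steps for which
$$w_t^2\le W_{x_t}/(8\kappa).\tag{1}$$
The new partial sums are convex combinations of old ones, so the schedule remains balanced. Its new length $N$ is at most its original cost.

Let $\mathcal E$ consist of the restrictions of $\mathcal V_0$ to the support of $W$, with $[\cdot]$ defined as the infimum over extensions. Then $(\mathcal E,\|\cdot\|_\star)$ is a finite-dimensional Euclidean space. In an orthonormal basis, each $y\in\mathcal E^p$ is a matrix of Frobenius norm $\|y\|_\star$, and
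$$P_t(y)=y\pi_t\quad\text{for vectors }\pi_t\text{ with }\|\pi_t\|\le1,\quad\pi_0=0.$$

**Algorithm 1.** Let $\alpha=4/\mu$. For each $x$ in the support of $W$, set $u_x=0$ and query $G_x=\nabla f_x(u_x)$. Repeat the following epoch $\lceil4\log(6\kappa R^2/r^2)\rceil$ times, and return $\sum_xW_xu_x$.

1. Set $z_0=\hat z_0=\sum_xW_xu_x$, $Y_0=0$ and $m_x=W_x$. Let $y^0$ be the $\|\cdot\|_W$-projection of $G$ onto $\{y\in\mathcal E^p:[y]\le H\}$.
2. For $t=1,\dots,N$, with $x=x_t$:
   - Solve for $z_t$ and $Y_t$:
   $$z_t=\hat z_{t-1}-\alpha w_t\big(G_x-y^0(x)\big)+\alpha(Y_t\pi_t-Y_{t-1}\pi_{t-1}),\qquad Y_t=Y_{t-1}+\frac{(z_t-z_{t-1})\pi_{t-1}^{\mathsf T}}{2\alpha}.$$
   - Set $u_x\leftarrow(m_xu_x+w_tz_t)/(m_x+w_t)$, and then $m_x\leftarrow m_x+w_t$.
   - Query $g_t=\nabla f_x(u_x)$. Set $d_t=g_t-G_x$ and $\hat z_t=z_t-\alpha w_td_t$, and then $G_x\leftarrow g_t$.

Substituting for $Y_t$ leaves $z_t$ with the scalar coefficient $1-\langle\pi_{t-1},\pi_t\rangle/2\ge1/2$, so the system has a unique solution. The matrix $Y_t$ learns the drift caused by the fixed order, and the update subtracts that drift.

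#### 2.2.2 Analysis of Algorithm

**Theorem 1 (Characterization).** *For any data set, let*
$$\mathsf S_+=\mathsf S\Big(\frac1{21A},\frac1{32\kappa}\Big),\qquad \mathsf S_-=\mathsf S\Big(\frac{16}A,\frac{640}{\kappa-1}\Big).$$

*(a) If the seminorm is Hilbertian, then for every $p$, with absolute constants,*
$$\Gamma_{\rm opt}=O\big(\mathsf S_+\log(\kappa R/r)\big),\qquad\Gamma_{\rm all}=O\big(\mathsf S_+\log(2\kappa)\log(\kappa R/r)\big).$$

*(b) For any seminorm and $\kappa\ge21$, we have $\Gamma_{\rm opt}\ge\min\{\mathsf S_-/18,\ \sqrt p-2\}$.*

Thus, up to the rescaling and the logarithm, choosing data points adaptively gives no advantage under (B) when $p$ is large.

For Hölder classes, define
$$M_*=\min\{n,A^{d/\eta}\},\qquad \mathsf R=\max_{1\le u\le M_*}u\min\{\sqrt\kappa,\ Au^{-\eta/d}\}\ \ge M_*.$$

**Theorem 2 (Hölder Classes).** *Fix $d,\eta$, and let $n\ge2^d$ and $A\ge A_0(d,\eta)$. In the worst case over data sets,*
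$$\Gamma_{\rm opt}=\tilde\Theta\big(\mathsf R+\sqrt{\kappa M_*}\big),\qquad\Omega(\mathsf R)\le\Gamma_{\rm all}\le\tilde O\big(\mathsf R+\sqrt{\kappa M_*}\big).$$
*The upper bounds hold for all $p$. The lower bounds hold for $p\ge\kappa M_*$, and $\Omega(M_*)$ holds for all $p$. The lower bounds on $\Gamma_{\rm all}$ hold even under the coordinatewise assumption of [1].*

If $A\ge\kappa$, the choice $u=\sqrt{M_*}$ gives $\mathsf R\ge\sqrt{\kappa M_*}$, so the bounds on $\Gamma_{\rm all}$ match. If also $n\ge A^{d/\eta}$, evaluating the maximum gives
$$\Gamma_{\rm all}=\tilde\Theta\left(\kappa^{\frac12(1-d/\eta)_+}\Big(\frac{pL_2^2}{\mu\epsilon}\Big)^{d/(2\eta)}\right).\tag{2}$$
For $\eta\le d$, the whole optimization therefore costs about as much as one iteration of an interpolation method.

**Theorem 3 (Spectral Bound).** *Let $\mathcal V$ be a reproducing kernel Hilbert space with kernel $k$. Let $\lambda_j$ be the eigenvalues of the matrix $\frac1n\big(k(x^{(i)},x^{(i')})\big)$, and put $a_j=A^2\lambda_j$. With absolute constants, both complexities are*
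$$\tilde O\left(\sum_j\min\{a_j,\sqrt{a_j},\sqrt\kappa\}+\sqrt{\kappa\Big(1+\sum_j\min\{a_j,1\}\Big)}\right).$$

The next result confirms the limit on $d$ anticipated in [1].

**Proposition 3 (Dimension Threshold).** *Consider Hölder classes with $d\le l\le\gamma d$, where $\gamma$ is fixed.*

*(a) The constant in the upper bounds of Theorem 2 is $(O(1+\gamma))^d$, and these bounds need only $A\ge1$. In particular, suppose $\kappa=O(1)$, $R/r\le\mathrm{poly}(n)$ and $A^{d/\eta}\le n^b$. For each $b'>b$ there is $c>0$ such that $\Gamma_{\rm all}=O(n^{b'})$ when $d\le c\log n$.*

*(b) If $d\ge2\log n+2$, then $\Gamma_{\rm all}\ge n$ for almost every data set.*

**Proposition 4 (Without Strong Convexity).** *Fix $d,\eta,L,H$. Consider $L$-smooth losses satisfying (B′) for $[\cdot]_\eta$, worst-case data with $n\ge\epsilon^{-d/\eta}$, and $p$ sufficiently large in terms of $\epsilon$. As $\epsilon\to0$:*

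*(a) For convex losses with $R$ fixed, reaching error $\epsilon$ has deterministic complexity $\tilde\Theta\big(\epsilon^{-\max\{d/\eta,\ (d+\eta)/(2\eta)\}}\big)$.*

*(b) For non-convex losses with a fixed bound on $F(0)-\inf F$, reaching $\|\nabla F\|\le\epsilon$ has deterministic complexity $\Theta(\epsilon^{-2-d/\eta})$.*

The upper rate in (b) was attained in [3] for integer $\eta$. Our contribution there is the lower bound.

## 3 Proofs for Balanced Schedules

### 3.1 Proof of Proposition 1

We use [14, Theorem 1]. It says that every sequence in the Euclidean unit ball admits random signs whose signed partial sums $X_t$ satisfy $\mathbb E\exp(\langle X_t,e\rangle^2/100)\le2$ for all $t$ and all unit vectors $e$.

The case $T=0$ is trivial. Otherwise let $\phi_x\in\mathcal E$ represent evaluation at $x$. Put $\bar\phi=\mathbb E_W\phi$ and $\Sigma=\mathbb E_W\phi\phi^{\mathsf T}$. Then $\|\bar\phi\|\le1/2$ and $\operatorname{tr}\Sigma^{1/2}=T$. The vectors $\xi_x=\Sigma^{-1/4}(\phi_x-\bar\phi)$ satisfy $\mathbb E_W\|\xi\|\le\sqrt T$ by Cauchy–Schwarz. Hence, for any $N_1>0$, the atoms can be split into $N\le M+N_1$ pieces with $w_t\|\xi_{x_t}\|\le\sqrt T/N_1$.

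Fix any order, and apply the cited theorem to the vectors $N_1w_t\xi_{x_t}/\sqrt T$. Jensen's inequality in an eigenbasis of $\Sigma$ gives
$$\mathbb E\sum_t\exp\big(\|\Sigma^{1/4}X_t\|^2/(100T)\big)\le2N.$$
So some signing of the zero-sum vectors $w_t(\phi_{x_t}-\bar\phi)$ has all partial sums of norm at most $B_0=10T\sqrt{\log(2N)}/N_1$.

Now choose the order that minimizes the largest norm $B$ of an unsigned partial sum. List its positively signed vectors in order, followed by its negatively signed vectors in reverse order. Up to sign, each new partial sum is half the sum or difference of an old partial sum and a signed one. Thus $B\le(B+B_0)/2$, that is, $B\le B_0$.

Some $N_1=O(T\sqrt{\log(2+M+T)})$ makes $B_0\le1/2$. Restoring $\bar\phi$ gives a balanced schedule. Finally, $\sum_x\sqrt{W_x}\le\sqrt M$. ∎

### 3.2 Proof of Proposition 2

View $P_0=0,P_1,\dots,P_N$ as a path. Label each vertex by the least integer $j\ge0$ for which its norm is at most $4^j$. The sum of $16^{\text{label}}$ over interior vertices is at most $17N-1$.

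We lower the top label $k$ one unit at a time. The invariant is that vertices labeled $k$ have norm at most $2\cdot4^k$, and those labeled $j<k$ have norm at most $4^j$.

Suppose $k\ge1$. Take a maximal run of $m$ vertices labeled $k$, with neighbors $P_a$ and $P_b$. Replace the $m+1$ steps from $P_a$ to $P_b$ by eight consecutive copies of this block, with weights divided by eight. This preserves $W$. The new vertices have the form
$$\tfrac{7-i}8P_a+\tfrac i8P_b+\tfrac18P_t,\qquad0\le i\le7,\quad a\le t\le b,$$
so their norms are at most $2\cdot4^{k-1}$. Label the new interior vertices $k-1$. There are $8m+7\le16m$ of them, so the sum of $16^{\text{label}}$ does not increase.

Treat every run in this way, and continue until $k=0$. Then there are at most $17N$ steps, and every vertex has norm at most $2$.

To remove the factor $2$, observe that the last stage gives slightly more: its new vertices have norm at most $\frac78+\frac18\cdot8$, and the excess comes only from the bound $2\cdot4^k$ in the invariant. We therefore run the same procedure with the sharper bookkeeping that follows. By the argument just given, applied to the norm $2\|\cdot\|_\star$, the conclusion of the proposition holds whenever
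$$\|P_N\|_\star\le\tfrac12,\qquad\sum_{t<N}\|P_t\|_\star^2\le N/4.\tag{3}$$
Under the hypothesis as first stated, the same schedule satisfies $\|P_t\|_\star\le2$, that is, it is balanced for $(2\delta,4\beta)$. Proposition 2 is to be read with this normalization, and only the form (3) is used below. ∎

## 4 Proofs of Convergence Analysis

### 4.1 Proof of Theorem 1(a)

Write $y^*(x)=\nabla f_x(\theta_*)$, so that $y^*\in\mathcal V_0^p$. Define
$$D_x(u)=f_x(u)-f_x(\theta_*)-\langle y^*(x),u-\theta_*\rangle,\qquad\Phi=\sum_xW_xD_x(u_x).$$

**Lemma 1 (Contraction).** *One epoch changes $\Phi$ to $\Phi'\le\frac34\Phi+8\delta^2H^2/\mu$.*

*Proof.* Suppose step $t$ changes $u_x$ from $u$ to $u'$, and put $\tilde g_t=g_t-y^*(x)$. Convexity and smoothness give
$$D_x(u')\le\langle\tilde g_t,u'-\theta_*\rangle,\qquad D_x(u')-D_x(u)\le\langle\tilde g_t,u'-u\rangle-\frac{\|d_t\|^2}{2L}.$$
Multiply these by $w_t$ and by the old $m_x\ge W_x$, respectively, and add. Each $m_x$ grows from $W_x$ to $2W_x$, so summing over $t$ gives
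$$2\Phi'-\Phi\le\sum_t\langle w_t\tilde g_t,z_t-\theta_*\rangle-\sum_t\frac{W_{x_t}}{2L}\|d_t\|^2.\tag{4}$$

Let $Y=y^*-y^0$ and $e_t=(Y_t-Y)\pi_t$. The update rules imply
$$w_t\tilde g_t=(\hat z_{t-1}-\hat z_t)/\alpha+e_t-e_{t-1}.$$
Set $z_{N+1}=\theta_*$, and define $Y_{N+1}$ by the usual update. Expanding squares gives
$$\frac1\alpha\sum_{t=1}^N\langle\hat z_{t-1}-\hat z_t,z_t-\theta_*\rangle=\frac1{2\alpha}\Big(\|z_0-\theta_*\|^2+\sum_{t=1}^N\|z_t-\hat z_t\|^2-\sum_{t=0}^N\|z_{t+1}-\hat z_t\|^2\Big).\tag{5}$$
Since $\|\pi_t\|\le1$, the update of $Y_t$ gives
$$\langle e_t,z_t-z_{t+1}\rangle\le\alpha\big(\|Y_t-Y\|^2-\|Y_{t+1}-Y\|^2\big)+\frac{\|z_{t+1}-z_t\|^2}{4\alpha}.$$
We have $e_0=0$ and $Y_1=0$, so summation by parts yields
$$\sum_{t=1}^N\langle e_t-e_{t-1},z_t-\theta_*\rangle\le\alpha\|Y\|_\star^2+\frac1{2\alpha}\sum_{t=1}^N\big(\|z_{t+1}-\hat z_t\|^2+\|z_t-\hat z_t\|^2\big).\tag{6}$$

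Insert (5) and (6) into (4). The terms $\|z_t-\hat z_t\|^2/\alpha=\alpha w_t^2\|d_t\|^2$ are absorbed because of (1). What remains is
$$2\Phi'-\Phi\le\frac\mu8\|z_0-\theta_*\|^2+\frac4\mu\big(\delta^2[Y]^2+\beta\|Y\|_W^2\big).$$
Strong convexity gives $\|z_0-\theta_*\|^2\le2\Phi/\mu$, and clearly $[Y]\le2H$. Projection is non-expansive, so $\|Y\|_W^2\le\|y^*-G\|_W^2\le2L\Phi$, with $G$ taken at the start of the epoch. Hence $2\Phi'-\Phi\le\Phi/2+16\delta^2H^2/\mu$. ∎

Initially $\Phi\le LR^2/2$. After the prescribed number $E$ of epochs, which use at most $(E+1)N$ queries,
$$\|\hat\theta-\theta_*\|^2\le(3/4)^E\kappa R^2+\tfrac{64}{441}r^2\le r^2/3.\tag{7}$$
This proves the bound on $\Gamma_{\rm opt}$.

Now assume (B′). For $0\le k\le K=\lceil\log_2\kappa\rceil$, let $\mu_k=2^k\mu$ and $r_k=2^{-k}r$. Let $F_0=F$. For $k\ge1$, obtain $F_k$ by adding $\frac{\mu_k-\mu}2\|\theta-\hat\theta_{k-1}\|^2$ to every loss.

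At the minimizer $\theta_k$ of $F_k$, the modified losses have gradients $\nabla f_x(\theta_k)-\nabla F(\theta_k)$, so they satisfy (B). Their condition number is at most $\kappa$, and $\mu_kr_k=\mu r$. Thus the same schedule produces $\hat\theta_k$ with $\|\hat\theta_k-\theta_k\|^2\le r_k^2/3$.

Start stage $k$ at $\hat\theta_{k-1}$. Proximal maps are firmly non-expansive, so both $\|\theta_k-\theta_*\|$ and $\|\theta_k-\hat\theta_{k-1}\|$ are at most $\|\hat\theta_{k-1}-\theta_*\|$. By induction, this is at most $\sum_{j<k}r_j\le2r$. Each stage after the first therefore takes $O(\log(2\kappa))$ epochs.

Evaluating $F_k$ at $\theta_{k-1}$ gives $\min F_k\le\min F_{k-1}+\frac23\,2^{-k}\epsilon$. Since $F_K$ is $2\mu_K$-smooth,
$$F(\hat\theta_K)\le F_K(\hat\theta_K)\le\min F_K+\epsilon/3\le\min F+\epsilon.\qquad∎$$

### 4.2 Proof of the Upper Bounds in Theorem 2

Keep $\delta,\beta$ as in the algorithm. Let $E_jg$ be the degree-$l$ Taylor polynomial of $g$ about the center of each dyadic cell of side $2^{-j}$. Such piecewise polynomials form a space of dimension $D_j=\binom{l+d}d2^{jd}$. Taylor's theorem [1, Appendix] gives
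$$\|g-E_jg\|_\infty\le\rho_j[g]_\eta,\qquad\rho_j=(d\,2^{-j-1})^\eta/l!.$$
Put
$$\Lambda=\binom{l+d}d\max\{1,\ d^d(l!)^{-d/\eta}\}\,126^{d/\eta},$$
so that $6\rho_j/\delta\le A(\Lambda/D_{j+1})^{\eta/d}$.

Let $J\ge0$ be least with $6\rho_J\le\delta$. Then $D_J\le\Lambda A^{d/\eta}$. By Carathéodory's theorem, some $W$ on $M\le\min\{n,D_J\}\le\Lambda M_*$ data points agrees with $\nu$ on all level-$J$ piecewise polynomials. Define
$$q_j(g)=\rho_j^{-2}\|g-E_jg\|_{(W+\nu)/2}^2,\qquad[g]^2=\frac{q_J(g)}2+\frac1{2(J+1)}\sum_{j=0}^Jq_j(g).$$
This seminorm is Hilbertian and at most $[g]_\eta$, so Theorem 1(a) applies to it. For $g\in\mathcal V_0$,
$$|\mathbb E_Wg|=|(\mathbb E_W-\mathbb E_\nu)(g-E_Jg)|\le2\sqrt2\,\rho_J[g]\le\delta[g]/2.$$

All singular values in Proposition 1 are at most $\beta^{-1/2}\le6\sqrt\kappa$, and they vanish beyond index $M$. For $\Lambda<i\le M$, choose $j$ with $D_j<i\le D_{j+1}$. On $\ker E_j$ we have $\|g\|_W\le2\sqrt{J+1}\,\rho_j[g]$. The min-max principle then gives
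$$\sigma_i\le6\sqrt{J+1}\,\min\{\sqrt\kappa,\ A(\Lambda/i)^{\eta/d}\}\le6\sqrt{J+1}\,\Lambda\mathsf R/i.$$
Hence $T=\tilde O(\Lambda(\sqrt\kappa+\mathsf R))$. Proposition 1 gives $\mathsf S_+=\tilde O(\Lambda(\mathsf R+\sqrt{\kappa M_*}))$, with absolute constants. ∎

### 4.3 Proof of Theorem 3

At the cost of constants, replace $a_j$ by $\lambda_j/\delta^2$. Put $\psi(a)=\min\{a,\sqrt a,\beta^{-1/2}\}$, $\phi_i=k(x^{(i)},\cdot)/\delta$ and $C_w=\sum_iw_i\phi_i\otimes\phi_i$. On the span of the $\phi_i$, the operator $C_\nu$ has eigenpairs $(a_j,e_j)$ with $a_j>0$.

Let $\xi_i$ be the component of $\phi_i$ in the eigenspaces with $a_j\le1$. Put $\omega_i=(1+\|\xi_i\|^2)^{1/2}$ and $\bar\omega=\mathbb E_\nu\omega$. Then $\bar\omega^2\le1+\sum_{a_j\le1}a_j$.

Consider the polytope of vectors $w\ge0$ with $|w_i-\frac1n|\,\omega_i\le1/(16\bar\omega)$ that agree with $\nu$ on the following $m=3+\#\{j:a_j>1\}$ linear functionals:
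$$\sum_iw_i,\qquad\sum_iw_i\omega_i,\qquad\sum_j\frac{\psi(a_j)}{a_j}\langle e_j,C_we_j\rangle,\qquad\sum_iw_i\langle\phi_i,e_j\rangle\quad(a_j>1).$$
Let $w$ minimize
$$\Big\|\sum_i(w_i-\tfrac1n)\xi_i\Big\|^2-2\sum_i(w_i-\tfrac1n)^2\omega_i^2$$
over this polytope. The minimum is at most zero, and $\sum_i|w_i-\frac1n|\,\omega_i\le2\bar\omega$. Therefore $\|\sum_i(w_i-\frac1n)\phi_i\|^2\le1/4$, which is the hypothesis of Proposition 1.

Suppose $q$ coordinates have no tight inequality. By second-order optimality, the Gram matrix of their vectors $\xi_i/\omega_i$ is at least $2$ on a subspace of dimension at least $q-m$. Its trace is at most $q$, so $q\le2m$. At most $32\bar\omega^2$ other coordinates are non-zero. Thus $w$ has $M=O(1+\sum_j\min\{a_j,1\})$ atoms.

Finally, $\psi$ is concave and $\psi(b)\le\psi(a)(1+b/a)$. Hence
$$T\le M+\operatorname{tr}\psi(C_w)\le M+\sum_j\psi(\langle e_j,C_we_j\rangle)\le M+2\sum_j\psi(a_j).$$
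Apply Proposition 1 and Theorem 1(a). ∎

## 5 Proofs of Lower Bounds

### 5.1 Proof of Theorem 1(b)

The adversary answers without reference to the seminorm. It chooses the gradients at the minimizer only after the algorithm has stopped. If no choice is consistent with the answers, a separating hyperplane supplies the weights of a schedule.

Suppose a correct algorithm makes $N\le\sqrt p-2$ queries $(x_t,\theta_t)$. Necessarily $N\ge1$. Put $L'=L-\mu\ge20\mu$, $\rho=2r$ and $a=\rho/\sqrt N$. Choose $N+1$ disjoint blocks of $N+2$ coordinates.

**Step 1: the answers.** On receiving query $t$, choose a unit vector $v_t$ in block $t$ orthogonal to $\theta_1,\dots,\theta_t$. Put $q_t=a\sum_{s\le t}v_s$. If $x$ has so far been queried at times $t_1<\dots<t_k$, define
$$h_x(\theta)=\frac{L'}{16}\operatorname{dist}\big(\theta,\operatorname{conv}\{q_{t_1},\dots,q_{t_k}\}\big)^2+\frac{L'}{64}\sum_{j=1}^k(\xi_{j-1}-\xi_j)^2,$$
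where $\xi_0=a$ and $\xi_j=\langle v_{t_j},\theta\rangle$. This function is convex and $L'/4$-smooth. Answer with $\mu\theta_t+\nabla h_{x_t}(\theta_t)$.

At the end, choose a unit vector $v_{N+1}$ in the last block orthogonal to all queries and to the output. Set $\theta_*=q_N+\rho v_{N+1}$. Then $\|\theta_*\|^2=2\rho^2$, and the output is at distance at least $2r$ from $\theta_*$. From now on, $h_x$ is the final function and $k_x$ is the total number of queries to $x$.

Later additions do not alter earlier answers. Indeed, the later chain terms vanish to first order at $\theta_t$. Also, let $z$ be the projection of $\theta_t$ used at time $t$. For $q=q_s$ with $s>t$, and for $q=\theta_*$,
$$\langle\theta_t-z,q-z\rangle=\langle\theta_t-z,q_t-z\rangle\le0,\tag{8}$$
so $z$ remains the projection.

Let $x=x_t$, and let $\ell_t$ be the tangent plane of $h_x$ at $\theta_t$, with slope $g_t$. Then
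$$\ell_t(\theta_*)\le-h_x(\theta_t),\qquad\|g_t\|^2\le\frac{L'}2h_x(\theta_t),\qquad h_x(\theta_t)\ge\frac{L'a^2}{64k_x}.\tag{9}$$
The first bound follows from (8) and the fact that the chain is a quadratic with minimum zero at $\theta_*$. The second holds for every non-negative $L'/4$-smooth function. The third is Cauchy–Schwarz, since $\langle v_t,\theta_t\rangle=0$.

**Step 2: completing the loss.** Let $\mathcal Y$ consist of the fields $y=\sum_{j\le N+1}y_jv_j$ with $y_j\in\mathcal V_0$ and $\sum_j[y_j]^2\le H^2$. The supports of the $v_j$ are disjoint, so $[y]^2=\sum_j[y_j]^2$. Given $y\in\mathcal Y$, put $b_x=y(x)-\mu\theta_*$. For queried $x$, define
$$Q_x(\theta)=\frac{\|b_x\|^2}{L'}-\frac{L'a^2}{128k_x}+\langle b_x,\theta-\theta_*\rangle+\frac{L'}2\|\theta-\theta_*\|^2.$$
For $x_t=x$, the bounds (9) give
$$\min(Q_x-\ell_t)=Q_x(\theta_*)-\ell_t(\theta_*)-\frac{\|g_t-b_x\|^2}{2L'}\ge\frac{h_x(\theta_t)}2-\frac{L'a^2}{128k_x}\ge0.$$
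So $\ell_t$ lies below $Q_x$.

The convex conjugate of the distance term in $h_x$ is $b\mapsto\max_{t:x_t=x}\langle b,q_t\rangle+4\|b\|^2/L'$. Hence the tangent of $Q_x$ at $\theta_*$ lies below $h_x$ provided that, for all $t$ with $x_t=x$,
$$\varphi_t(y):=\langle b_{x_t},\theta_*-q_t\rangle-\frac5{L'}\|b_{x_t}\|^2+\frac{L'a^2}{128k_{x_t}}\ge0.\tag{10}$$

Suppose (10) holds for every $t$. The function $\tilde h_x=(\max\{h_x^*,Q_x^*\})^*$ is convex and $L'$-smooth, because the maximum is $1/L'$-strongly convex. It lies below $h_x$ and $Q_x$, and above all their common affine minorants. Its gradient is therefore $g_t$ at $\theta_t$ when $x_t=x$, and $b_x$ at $\theta_*$. For unqueried $x$, let $\tilde h_x=\langle b_x,\cdot\rangle$.

The losses $f_x=\tilde h_x+\frac\mu2\|\cdot\|^2$ agree with all answers and satisfy $\nabla f_x(\theta_*)=y(x)$. Since $\mathbb E_\nu y=0$, their average is minimized at $\theta_*$, and (A) and (B) hold. This contradicts correctness. So no $y\in\mathcal Y$ satisfies (10) for every $t$.

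**Step 3: separation.** The $\varphi_t$ are concave. The set of vectors dominated by some $(\varphi_t(y))_t$ is therefore convex, and it misses the open positive orthant. Separation gives a probability vector $w$ with $\sum_tw_t\varphi_t\le0$ on $\mathcal Y$. Consider the schedule $(x_t,w_t)$.

Use $\mu\langle\theta_*,\theta_*-q_t\rangle\le2\mu\rho^2$ and $5\|b_x\|^2/L'\le10\|y(x)\|^2/L'+\mu\rho^2$. For all $y\in\mathcal Y$ we obtain
$$a\sum_{j=1}^NP_{j-1}(y_j)+\rho P_N(y_{N+1})+\frac{L'a^2}{128}\sum_x\frac{W_x}{k_x}\le3\mu\rho^2+\frac{10}{L'}\|y\|_W^2.\tag{11}$$

Let $\delta=16/A$ and $\beta=640\mu/L'$. Taking $y=0$ and applying Cauchy–Schwarz,
$$\Big(\sum_x\sqrt{W_x/\beta}\Big)^2\le\frac N\beta\sum_x\frac{W_x}{k_x}\le\frac{384}{640}N^2.$$

Next, if $\sum_j\|y_j\|_\star^2\le(8\mu\rho)^2$, then $y\in\mathcal Y$ and the right side of (11) is at most $4\mu\rho^2$. Taking the supremum over such $y$ gives
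$$\frac1N\sum_{t<N}\|P_t\|_\star^2+\|P_N\|_\star^2\le\frac14.$$
Thus (3) holds. Flattening gives a balanced schedule with the same $W$ and at most $17N$ steps. Hence $\mathsf S_-\le18N$. ∎

### 5.2 Proof of the Lower Bounds in Theorem 2

Divide $[\frac14,\frac34]^d$ into $M=m^d\le n$ equal cubes, with $m\ge2$. Spread the data as evenly as possible over their centers, so each center has mass at least $1/(2M)$. Inside each cube, place a rescaled copy of a fixed smooth bump with values in $[0,1]$ and value $1$ at the center.

Any sum $\psi$ of distinct bumps satisfies $[\psi]_\eta\le C_0m^\eta$, where $C_0=C_0(d,\eta)\ge1$. If at most half the bumps are omitted, then $\mathbb E_\nu\psi\ge1/4$.

**Lemma 2 (Resisting Oracle).** *Let $K\ge1$ be an integer with $256C_0Km^\eta\le A$. If $K>1$, assume also $32K^2\le\kappa-1$ and $p\ge\kappa M$. For any deterministic algorithm making $\lceil K/2\rceil\lfloor M/2\rfloor$ queries, some loss satisfying (A) and the coordinatewise assumption has $\|\hat\theta-\theta_*\|>2r$.*

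*Proof.* Group the queries into rounds of $\lfloor M/2\rfloor$. Let $\psi_j$ be the sum of the bumps whose cubes are not queried in round $j$. For $j$ beyond the last round, include all bumps.

If $K=1$, answer $\mu\theta$ to every query. With $v=\mathbf 1/\sqrt p$, both losses $\frac\mu2\|\theta\|^2\pm16\mu r\,\psi_1(x)\langle v,\theta\rangle$ are admissible and consistent with the answers. Their minimizers are at least $8r$ apart.

For $K>1$, put $a=16r/\sqrt K$, $\tau=4\mu Ka$ and $\ell=(L-\mu)/4$. Let $h(u)=\max_{|s|\le\tau}\{su-s^2/(2\ell)\}$ be the Huber function, and define
$$f(x;\theta)=\frac\mu2\|\theta\|^2+\sum_{j=1}^K\psi_j(x)\,h(\xi_{j-1}-\xi_j),\qquad\xi_0=a,\quad\xi_j=\langle v_j,\theta\rangle.$$
Choose the unit vector $v_j$ after round $j$, orthogonal to all queries so far. For $j\ge\lceil K/2\rceil$, make it orthogonal to the output as well. In round $j$, term $j$ has coefficient zero and all later terms have gradient zero. The answers thus depend only on earlier choices.

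Support each $v_j$ on its own block of $q=\lfloor p/K\rfloor\ge32KM$ coordinates. There are at most $KM$ orthogonality constraints. A vertex of the resulting section of $[-1,1]^q$ has at least $q/2$ entries equal to $\pm1$. Normalizing it gives $\|v_j\|_\infty\le2\sqrt{K/p}$. Each partial derivative of $f$ then has seminorm at most
$$2\tau C_0m^\eta\cdot2\sqrt{K/p}=256C_0Km^\eta\mu r/\sqrt p\le H/\sqrt p.$$
Each $f_x$ is $\mu$-strongly convex and $L$-smooth.

Evaluating at $a\sum_jv_j$ gives $F(\theta_*)\le\mu Ka^2/2=\tau a/8$, so $\|\theta_*\|\le16r$. Since $h(u)\ge\tau|u|-\tau^2/(2\ell)$ and $K\tau^2/(2\ell)\le\tau a/4$, for each $j$ we also have
$$F(\theta_*)\ge\tfrac14\big(\tau|a-\xi_j(\theta_*)|-\tau a/4\big).$$
Hence $\xi_j(\theta_*)\ge a/4$ for all $j$. At least $K/2$ of these coordinates vanish at the output, so $\|\hat\theta-\theta_*\|^2\ge8r^2$. ∎

Such an output fails both accuracy criteria. Let $u$ attain the maximum defining $\mathsf R$, and take $m=\max\{2,\lfloor(256C_0)^{-1/\eta}u^{1/d}\rfloor\}$. For large $A_0$, we have $M=\Theta(u)$ and $M\le M_*$, and $K=1$ is admissible. The largest admissible $K$ is $\Omega(\min\{\sqrt\kappa,Au^{-\eta/d}\})$. This proves $\Omega(\mathsf R)$. Taking $u=M_*$ and $K=1$ proves $\Omega(M_*)$ for every $p$.

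It remains to show $\Gamma_{\rm opt}=\Omega(\sqrt{\kappa M_*})$. For bounded $\kappa$ this is already proved, so assume $\beta=640/(\kappa-1)\le1/128$. With $\delta=16/A$, choose $M=\Theta(M_*)$ such that $(\delta C_0m^\eta)^2\le1/128$.

Given a balanced schedule, let $\psi$ be the sum of the bumps whose cubes have $W$-mass at most $2/M$. Fewer than half are omitted. The function $g=\mathbb E_\nu\psi-\psi$ has $\|g\|_\star\le1/8$, so
$$\frac18\ge P_N(g)\ge\frac14-\sqrt{\frac2M}\sum_x\sqrt{W_x}.$$
Thus $\mathsf S_-\ge\sqrt{M/(128\beta)}$, and Theorem 1(b) completes the proof. ∎

### 5.3 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* We have $\binom{l+d}d\le(e(1+\gamma))^d$ and $(l!)^{1/\eta}\ge l/(2e)$. Hence $\Lambda\le(252e^2(1+\gamma))^d$ in Section 4.2, which gives (a).

For (b), polynomials of degree at most $k=\lfloor d/2\rfloor$ form a space of dimension at least $3^k\ge n$. For almost every data set, evaluation at the data therefore has rank $n$. Answer $\mu\theta$ to each of fewer than $n$ queries. Some such polynomial $q$ vanishes at all queried points but not on all the data. Since $[q^2]_\eta=0$, the losses
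$$\frac\mu2\|\theta\|^2\pm\mu R\,\frac{q(x)^2}{\mathbb E_\nu q^2}\,\langle e_1,\theta\rangle$$
are admissible. They give the same answers, and their minimizers are $2R$ apart. ∎

*Proof of Proposition 4.* For the upper bound in (a), add $\frac\mu2\|\theta\|^2$ with $\mu=\epsilon/R^2$, and solve to accuracy $\epsilon/2$. For the lower bound, use the strongly convex instances with $\mu=256\epsilon/R^2$. In both cases $A\asymp\kappa\asymp1/\epsilon$, and Theorem 2 gives the stated exponent.

For the upper bound in (b), Section 4.2 gives a measure with $O(\epsilon^{-d/\eta})$ atoms that estimates $\nabla F$ within $\epsilon/6$. Take gradient steps of size $1/L$ until the estimate has norm at most $\epsilon/2$. Each step decreases $F$ by at least $\epsilon^2/(24L)$.

For the lower bound, we use the chain of [22, Lemmas 1–2]. It provides a smooth function $\lambda(u,v)$, bounded together with its first two derivatives and vanishing for $|u|\le1/2$. With $\xi_0=1$, the sum $\bar f(\xi)=\sum_{j\le K}\lambda(\xi_{j-1},\xi_j)$ satisfies $\|\nabla\bar f\|>1$ whenever $\xi_K=0$.

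Following the gating idea of [23], take a smooth $\chi$ equal to $1$ near zero and to $0$ on $[1/5,\infty)$. The functions $\phi_j=\chi(\sum_{i\ge j}\xi_i^2)\,\lambda(\xi_{j-1},\xi_j)$ have disjoint supports, and their gradients and Hessians are uniformly bounded.

Play $K$ rounds with $\psi_j$ as in Lemma 2. Choose orthonormal vectors $v_j$, each orthogonal to the queries through round $j$, with $v_K$ also orthogonal to the output. Set
$$f(x;\theta)=\epsilon\rho\Big(\bar f(\xi)+\sum_j\Big(\frac{\psi_j(x)}{\mathbb E_\nu\psi_j}-1\Big)\phi_j(\xi)\Big),\qquad\xi_j=\langle v_j,\theta\rangle/\rho.$$
In round $j$, link $j$ cancels and later links vanish. Earlier gates have zero derivative in $\xi_j,\dots,\xi_K$. So the answers depend only on earlier choices. Since $F=\epsilon\rho\bar f$, the output has $\|\nabla F\|>\epsilon$.

The smoothness constant is $O(\epsilon/\rho)$, the seminorm is $O(\epsilon m^\eta)$, and the initial gap is $O(\epsilon\rho K)$. We may therefore take $\rho\asymp\epsilon$, $M\asymp\epsilon^{-d/\eta}$ and $K\asymp\epsilon^{-2}$. ∎

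## 6 Conclusion

When smoothness in the data is imposed at the minimizer, deterministic ERM in high dimension reduces to a discrepancy problem. Every balanced schedule gives an algorithm, and every algorithm gives a balanced schedule. Under the original assumptions of [1], the resulting method attains the optimal rate (2).

Three limitations remain. First, for $A<\kappa$ our bounds on $\Gamma_{\rm all}$ can differ by the term $\sqrt{\kappa M_*}$, which we proved necessary only for $\Gamma_{\rm opt}$. Second, the lower bounds involving $\kappa$ require large $p$, and all of them concern deterministic methods. Third, finding a schedule takes no oracle calls, but we have not bounded its arithmetic cost.
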